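# Weight-Update Cost of Exact Real-Time Learning in Two-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural quantizers of Huang's network allow one group of samples to be relearned with only a small disturbance to the others. This paper asks how many weights must be rewritten to learn a new sample with *no* disturbance. For sigmoid networks with two hidden layers, the first of which is fixed in advance, the answer for a stream of $N$ samples is $4^{\sqrt{\log_2N}}$ weights per sample, up to a power of $\log N$. An algorithm with a random first layer attains this cost at every step, for arbitrary distinct inputs. The lower bound holds for the average cost of every algorithm, on almost every stream, however large the network is. With a single fixed hidden layer the cost is linear in $N$. We also prove that, at the size of Huang's network, no choice of quantizers makes exact relearning local.**

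***Index Terms*—Ax–Schanuel theorem, extreme learning machine, feedforward networks, neural quantizers, online interpolation, real-time learning.**

## I. Introduction

A NETWORK that operates in a changing environment has to absorb new observations quickly while retaining old ones. Huang, Zhu, and Siew [1] approached real-time learning through the two-hidden-layer feedforward network (TLFN) of Huang [2]. Its first layer is mostly random, and its neural quantizers assign each group of samples to a separate second-layer neuron. Correcting one target therefore involves the weights of only one neuron. A sigmoid is never completely switched off, however, so the correction leaks into the other groups. Much of the analysis in [1] concerns quantizer factors that keep such leakage below a tolerance. It is natural to ask what a local update costs when the tolerance is zero.

The theory of memory capacity determines the size of a network that interpolates a given data set [2]–[4]. It does not say how much of the network must change when the data set grows. Recursive methods such as the online sequential extreme learning machine [5] and orthogonal recursive fitting [6] avoid retraining, but they update the whole trainable weight vector. To interpolate $N$ samples they rewrite at least order $N$ weights per sample. Closest in motivation are the study of side networks that alter a few labels [7] and a recent theory of sparse edits to a given network [8]. We know of no earlier bound, sublinear from above or unbounded from below, on the number of weights that a sigmoid TLFN must rewrite per sample to fit a stream exactly.

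All logarithms below are to base 2. Put

$$W(N)=4^{\sqrt{\log N}}.$$

This function grows faster than every power of $\log N$ and more slowly than every positive power of $N$. We prove the following.

1) With a random first layer, $O(W(N)\log^2N)$ writes at each step suffice (Theorem III.1).
2) With any fixed first layer and any layer widths, $\Omega(W(N)/\log^3N)$ writes per step are necessary on average. If the first layer has $o(N/\log^3N)$ neurons, then $\Omega(\sqrt N)$ are necessary (Theorem V.1).
3) In a network of Huang's size, exact adjustment of one target through the weights trained in [1] requires $(1/4-o(1))N$ writes. This holds even if the quantizers are designed with full knowledge of the data (Theorem V.2).

Several ideas are borrowed. The algorithm uses block rebuilding in the manner of Bentley and Saxe [9], background rebuilding as in [10], and the alternating sums used in [11] to approximate products. The lower bound divides time into geometrically growing epochs, following Fredman and Saks [12]. It also uses a theorem of Ax [13], Sontag's dimension count [14], and recursive splitting along sparse cuts [15].

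Section II describes the model, and Section III gives the algorithm. Section IV shows that a sparse exact update forces neurons to coincide on old samples. Section V derives the lower bounds from this, and Section VI concludes.

## II. Review of the Network Model

### A. Two-Hidden-Layer Networks

Let $g(u)=1/(1+e^{-u})$. We consider single-output TLFNs on $\mathbf R^n$:

$$f=c_0+\sum_{p=1}^Mc_p\,g(v_p),\qquad v_p=\sum_{k=0}^K\beta_{kp}\phi_k, \tag{1}$$

where $\phi_0=1$ and $\phi_k(\mathbf x)=g(\mathbf w_k\cdot\mathbf x+b_k)$ for $k\ge1$. Let $\Phi$ be the span of $\phi_0,\dots,\phi_K$.

Huang's network with $L$ groups has the form (1) with $M=L$. Its first layer consists of $N/L$ random neurons and $2L$ quantizer neurons. The targets are stored in the $N$ weights $\beta_{kp}$ that leave the random neurons. When $L$ is of order $\sqrt N$, both layers have $O(\sqrt N)$ neurons.

### B. Learners and Writes

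Fix the first layer and let $\theta=(\beta,c)$. A *stream* is a sequence of samples $z_i=(\mathbf x_i,t_i)\in\mathbf R^{n+1}$, $i=1,\dots,N$. A *learner* consists of an initial vector $\theta^0$ and Borel maps $\theta^j=\theta^j(z_1,\dots,z_j)$. Write $f^j$ for its network after step $j$.

The learner is *exact* on a stream if

$$f^j(\mathbf x_i)=t_i\qquad(1\le i\le j\le N).$$

A *write* at step $j$ is a coordinate in which $\theta^j$ differs from $\theta^{j-1}$. Only writes are counted. The learner may remember all samples and compute without restriction.

*Remark 1:* With a single fixed hidden layer, step $j$ needs $j$ writes on almost every stream. Indeed, $f^j-f^{j-1}$ is nonzero and vanishes at $j-1$ generic points, which is impossible in the span of fewer than $j$ fixed analytic functions.

*Remark 2:* With a tolerance $\epsilon>0$ and unbounded weights, six writes per sample suffice whenever $\phi_1$ separates the inputs. At step $j$, use two fresh neurons to add a multiple of $g(u+1)-g(u-1)$, where $u=T(\phi_1-\phi_1(\mathbf x_j))$. Take $T$ so large that the old outputs move by less than $\epsilon/N$. The costs below are therefore the price of removing leakage altogether.

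## III. Proposed Online Learning Algorithm

### A. Gates Without Leakage

*Lemma III.1:* Let $\mathbf x_1,\dots,\mathbf x_N$ be distinct, and draw the first-layer parameters from a distribution with a density. With probability one, every square submatrix of $[\phi_k(\mathbf x_i)]_{i\le N,\,1\le k\le K}$ is nonsingular.

*Proof:* Each minor is analytic in the parameters, so it suffices to find one choice at which it is nonzero. Take distinct biases and $\mathbf w_k=\mathbf w$, where the numbers $y_i=e^{\mathbf w\cdot\mathbf x_i}$ are distinct. The entries $y_i/(y_i+e^{-b_k})$ then form a Cauchy matrix with rescaled rows. ■

In this section we take $K=N+1$ and assume the conclusion of Lemma III.1. For a set $B$ of samples, there is a unique function

$$Q_B\in\phi_{|B|+1}+\operatorname{span}(\phi_1,\dots,\phi_{|B|})$$

that vanishes on $B$. By the lemma, it vanishes at no other sample.

*Lemma III.2:* Let $B_1,\dots,B_a,B$ be disjoint sets of samples, and let $e_i\in\mathbf R$ for $i\in B$. There are $C\in\mathbf R$ and $h^\pm\in\operatorname{span}(\phi_1,\dots,\phi_{|B|})$ such that

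$$F=C\sum_{I\subseteq\{1,\dots,a\}}(-1)^{a-|I|}\Big[g\Big(h^++\sum_{l\in I}Q_{B_l}\Big)-g\Big(h^-+\sum_{l\in I}Q_{B_l}\Big)\Big] \tag{2}$$

vanishes on $B_1\cup\dots\cup B_a$ and equals $e_i$ at each $i\in B$.

*Proof:* On $B_l$, the terms for $I$ and $I\cup\{l\}$ cancel whenever $l\notin I$.

For $i\in B$, define

$$D_i(u)=\sum_I(-1)^{a-|I|}g\Big(u+\sum_{l\in I}Q_{B_l}(\mathbf x_i)\Big).$$

As $u\to-\infty$,

$$e^{-u}D_i(u)\to\prod_l\big(e^{Q_{B_l}(\mathbf x_i)}-1\big)\ne0.$$

Thus $D_i$ is a nonconstant analytic function. For large $C$, every equation $D_i(u_i^+)-D_i(u_i^-)=e_i/C$ has a solution in $[-1,1]^2$. To make the choice Borel, take the least positive integer $C$ that works and the lexicographically least solutions. Lemma III.1 supplies $h^\pm$ with $h^\pm(\mathbf x_i)=u_i^\pm$. If $B$ is empty, then $h^\pm=0$ and $F=0$. ■

### B. Grouping by Arrival Time

Set $m=\lceil\sqrt{\log N+2}\,\rceil$ and $r=2^m$, so that $4^m=O(W(N))$. Fix an integer offset $0\le o<r^{m-1}$. At step $j$, let $u=j+o<r^m$ and $u_l=r^l\lfloor u/r^l\rfloor$. The blocks

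$$B_l=\{i\ge1:\ u_{l+1}<i+o\le u_l\},\qquad 0\le l<m,$$

partition the samples seen so far, and $|B_l|<r^{l+1}$.

For $l=m-1,\dots,0$, use Lemma III.2 to construct $F_l$ that vanishes on all $B_{l'}$ with $l'>l$ and satisfies

$$F_l(\mathbf x_i)=t_i-\sum_{l'>l}F_{l'}(\mathbf x_i)\qquad(i\in B_l). \tag{3}$$

Call $\sum_lF_l$ the *block network* with offset $o$. At step 0 it does not depend on the data.

*Lemma III.3:* The block network fits all samples seen so far and has fewer than $2^{m+1}$ second-layer neurons. At step $j$, the number of its weights $\beta_{kp}$ that change is at most

$$\sum_{0\le l<m,\ r^l\mid u}2^{m+1}r^{l+1}. \tag{4}$$

*Proof:* Exactness follows from (3), since $F_{l'}$ vanishes on $B_l$ for $l'<l$. The function $F_l$ uses $2^{m-l}$ neurons, which gives the width.

Let $r^l$ be the largest power of $r$ dividing $u$. Blocks above level $l$ are unchanged, and so are their functions $Q_B$ and $h^\pm$. The corresponding functions for the other blocks involve only $\phi_k$ with $1\le k\le r^{l+1}$. Hence at most $r^{l+1}$ incoming weights change at each neuron. ■

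### C. Bounding the Cost of Every Step

The average of (4) is small, but occasional steps are expensive. We therefore keep several copies of the second layer, called *banks*, whose expensive steps occur at different times.

**The Proposed Algorithm**

**Input:** A stream of $N$ samples, a random first layer, and $\lceil\log N\rceil+1$ offsets chosen as in the proof below. Each offset has a bank, initialized to its block network at step 0, and an empty first-in first-out queue.

**Procedure for each new sample:**

- step 1: For each offset, compute the new block network and append its changes in $\beta$ to the queue.
- step 2: In each bank, perform the first $\rho=4m^24^m$ queued writes, or all of them if there are fewer.
- step 3: Select a bank whose queue is empty. Set its output weights as in (2), and set those of all other banks to zero.

*Theorem III.1:* The offsets can be chosen, depending only on $N$, so that the following holds. For any $N$ distinct inputs, with probability one over the first layer, the algorithm is exact for all targets and makes $O(W(N)\log^2N)$ writes at every step. Its layer widths are $K=N+1$ and $M=O(2^{\sqrt{\log N}}\log N)$.

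*Proof:* Suppose that an offset satisfies, at step $j$,

$$(u\bmod r^l)+1\ge\frac{r^l}{2m}\qquad(0\le l<m). \tag{5}$$

A window of $A$ consecutive counter values ending at $u$ contains no multiple of $r^l$ unless $A\ge r^l/(2m)$. In that case it contains at most $\lceil A/r^l\rceil\le2mA/r^l$ multiples. By (4), at most $m\cdot2mA\cdot2^{m+1}r=\rho A$ writes enter the queue during the window.

If the queue were nonempty after step $j$, more than $\rho A$ writes would have entered during the $A$ steps since it was last empty. So (5) implies that the queue is empty.

A uniformly random offset violates (5) with probability less than $1/2$. With $\lceil\log N\rceil+1$ independent offsets, the probability that all fail at some step is less than one. Fix offsets for which this does not happen. Step 3 is then always possible, and Lemma III.3 gives exactness.

Step 2 makes $O(\rho\log N)$ writes. Step 3 affects at most two banks and makes at most $2^{m+2}$ writes. ■

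## IV. Structure of Exact Updates

In (2), every changed neuron is cancelled on each old sample by another neuron. We now show that sparse exact updates force such coincidences.

### A. Reduction to Analytic Learners

*Definable* means first-order definable, with real parameters, in the real field with exponentiation. We use the following consequences of o-minimality [16]–[18].

- A definable set is Borel, and it is null unless it has an interior point.
- Definable maps do not increase dimension. A set that maps into a $d$-dimensional set with fibers of dimension at most $e$ has dimension at most $d+e$.
- Every definable family of nonempty sets has a definable choice function.
- A definable map whose domain has interior is analytic on some open box.

*Lemma IV.1:* Suppose that, on a set of streams of positive measure, a learner is exact and writes only in a fixed set $S_j$ at step $j$. Then some learner has these properties on an open box of streams and is analytic there.

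*Proof:* Let $\mathcal H_N$ be the set of exact histories $(z_1,\theta^1,\dots,z_N,\theta^N)$ that obey the write sets. Working backward, for a history $\eta$ of length $j-1$ define

$$Z(\eta)=\{z_j:\ (\eta,z_j,\theta^j)\in\mathcal H_j\text{ for some }\theta^j\}.$$

Let $\mathcal H_{j-1}$ consist of those $\eta$ for which $Z(\eta)$ has interior. All these sets are definable.

Suppose that the empty history is not in $\mathcal H_0$. On every successful stream there is then a first $j\ge1$ at which the history belongs to $\mathcal H_j$. The sample $z_j$ lies in a null set determined by the earlier samples. By Fubini's theorem the successful streams form a null set, a contradiction.

Now choose $\theta^j$ definably so as to remain in $\mathcal H_j$ whenever possible. By Fubini's theorem again, this learner succeeds on a definable set of positive measure. That set contains a box on which all its maps are analytic. ■

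### B. Coincidence of Changed Neurons

Let $\Omega$ be an open box whose coordinates include those of $\mathbf x_1,\dots,\mathbf x_I$. The symbol $\equiv$ denotes identity on $\Omega$. Consider sums

$$h=c_0+\sum_{p\in P}c_p\,g(v_p), \tag{6}$$

where $c_0,c_p:\Omega\to\mathbf R$ and $v_p:\Omega\to\Phi$ are analytic.

A map into $\Phi$ is *flat* if all its values are constant functions. The sum (6) is *reduced* if, for $p\in P$, no $c_p$ vanishes identically, no $v_p$ is flat, and $v_p\not\equiv\pm v_{p'}$ for $p\ne p'$. Using $g(-u)=1-g(u)$, any sum can be reduced by merging terms and absorbing flat terms into $c_0$.

We use Ax's theorem [13] in the following form. *If $y_1,\dots,y_d$, $d\ge1$, are real analytic germs in one variable, linearly independent over $\mathbf Q$ modulo constants, then $\mathbf R(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbf R$.*

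*Lemma IV.2:* Let (6) be reduced, with $h(\mathbf x_i)\equiv0$ for $i\le I$. Let a dot denote differentiation in a coordinate $\tau$ that belongs to none of these inputs. Suppose that $\dot v_p$ takes values in a subspace $\Phi_p\subseteq\Phi$, where $\sum_p\dim\Phi_p\le q$. Put

$$\mathcal V=\{\pm v_p:\ \dot v_p\text{ is not flat}\}.$$

For all but at most $2q+|P|+2$ indices $i$, every $v\in\mathcal V$ has a partner $v'\in\mathcal V\setminus\{v\}$ with $v(\mathbf x_i)\equiv v'(\mathbf x_i)$.

*Proof:* We discard two sets of indices and then treat the rest.

*Step 1: linear exceptions.* Call $i$ *dependent* if, for some $v_p\in\mathcal V$, there is an identity

$$\dot v_p(\mathbf x_i)\equiv\sum_{j<i}\sum_{p'}a_{p'j}\,\dot v_{p'}(\mathbf x_j),\qquad a_{p'j}\in\mathbf Q. \tag{7}$$

Choose one identity for each dependent $i$. It says that $\dot v=(\dot v_p)_p$ is annihilated by the functional

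$$\chi_i(\psi)=\psi_p(\mathbf x_i)-\sum_{j<i}\sum_{p'}a_{p'j}\psi_{p'}(\mathbf x_j)$$

on $\bigoplus_p\Phi_p$. We claim that these functionals are linearly independent for generic inputs.

Otherwise, take the first $i$ at which this fails. By analyticity, the functionals up to $i$ are linearly dependent for all inputs in $\mathbf R^n$. Fix a point of $\Omega$ where the earlier functionals are independent and $\dot v_p$ is a nonconstant function. Replace $\mathbf x_i$ in $\chi_i$ by an arbitrary $\xi\in\mathbf R^n$. The resulting functional lies in the span of the earlier ones, so it annihilates the fixed vector $\dot v$. Hence $\dot v_p(\xi)$ does not depend on $\xi$, a contradiction.

There are therefore at most $q$ dependent indices.

*Step 2: algebraic exceptions.* Consider the functions $c_p$, the functions $v_p(\mathbf x_i)\pm v_{p'}(\mathbf x_i)$, and all rational linear combinations of the $\dot v_p(\mathbf x_i)$. This list is countable. Choose $z^*\in\Omega$ at which a function in the list vanishes only if it vanishes identically. From now on vary only $\tau$, and work with germs at $z^*$.

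Let $y_{pi}$ be $v_p(\mathbf x_i)$ minus its value at $z^*$. Let $Y_i$ be the rational span of all $y_{pj}$ with $j\le i$, and let $d_i=\dim Y_i/Y_{i-1}$.

Let $\mathbb F_0$ be the field generated over $\mathbf R$ by $c_0$, the $c_p$, and the coordinates of $v_p-v_p|_{z^*}$ in a basis of $\Phi_p$. It contains $Y_I$ and has transcendence degree at most $q+|P|+1$. Put

$$\mathbb F_i=\mathbb F_0(e^y:y\in Y_i).$$

Each extension $\mathbb F_i/\mathbb F_{i-1}$ has transcendence degree at most $d_i$. By Ax's theorem, $\mathbb F_I$ has transcendence degree at least $\sum_id_i$ over $\mathbf R$. Thus, with at most $q+|P|+1$ exceptions,

$$\operatorname{trdeg}(\mathbb F_i/\mathbb F_{i-1})=d_i. \tag{8}$$

*Step 3: cancellation.* Fix $i\ge2$ that satisfies (8) and is not dependent. If $v_p\notin\mathcal V$, then $y_{pi}=y_{p1}$, so $g(v_p(\mathbf x_i))\in\mathbb F_{i-1}$. If $v_p\in\mathcal V$, then $y_{pi}\notin Y_{i-1}$, since otherwise differentiation at $z^*$ would give (7).

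Choose a basis $\eta_1,\dots,\eta_{d_i}$ of a complement of $Y_{i-1}$ in $Y_i$, scaled so that all $y_{pi}$ have integer coordinates modulo $Y_{i-1}$. By (8), the germs $E_l=e^{\eta_l}$ are algebraically independent over $\mathbb F_{i-1}$. For $v_p\in\mathcal V$ we have

$$e^{v_p(\mathbf x_i)}=\alpha_pE^{\nu_p},$$

where $\alpha_p\in\mathbb F_{i-1}$ is a positive analytic germ and $\nu_p\in\mathbf Z^{d_i}\setminus\{0\}$. The equation $h(\mathbf x_i)=0$ becomes

$$\sum_{v_p\in\mathcal V}c_p\frac{\alpha_pE^{\nu_p}}{1+\alpha_pE^{\nu_p}}\in\mathbb F_{i-1}. \tag{9}$$

Suppose that one monomial $\alpha_pE^{\nu_p}$ is neither equal nor inverse to any other. Substitute $E_l=X^{\sigma_l}$, choosing the integer vector $\sigma$ so that $\nu\mapsto\sigma\cdot\nu$ is injective on $\{0\}\cup\{\pm\nu_{p'}\}_{p'}$. Make all exponents positive using $g(-u)=1-g(u)$, merge equal terms, and drop zero terms. This leaves a nonempty sum

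$$\sum_a\tilde c_a\frac{\tilde\alpha_aX^{e_a}}{1+\tilde\alpha_aX^{e_a}}$$

that is constant in $X$, with nonzero coefficients and distinct pairs $(\tilde\alpha_a,e_a)$.

Let $e=\min_ae_a$, and let $\pi$ be an odd prime exceeding every $e_a$. Then $e_a$ divides $e\pi$ only if $e_a=e$. The coefficient of $X^{e\pi}$ therefore gives

$$\sum_{a:\,e_a=e}\tilde c_a\tilde\alpha_a^{\pi}=0.$$

Evaluate at a nearby real $\tau$ where these $\tilde\alpha_a$ are distinct and the $\tilde c_a$ are nonzero. As $\pi\to\infty$, the largest $\tilde\alpha_a$ dominates, a contradiction.

Thus each $v_p\in\mathcal V$ satisfies $v_p(\mathbf x_i)=\pm v_{p'}(\mathbf x_i)$ at $z^*$ for some $v_{p'}\in\mathcal V$ with $p'\ne p$. By the choice of $z^*$, this equality holds identically. Negating it supplies a partner for $-v_p$. ■

### C. Many Coincidences Force Equality

In an equivalence relation, a *partner* of an element is another member of its class.

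*Lemma IV.3:* Let $|\mathcal U|\le\mu$, where $\mu\ge2$. Let $d\ge1$ be an integer and $0<\epsilon\le1$. For each of $R$ inputs $\mathbf x_j$ among the coordinates of $\Omega$, let $\approx_j$ be an equivalence relation on $\mathcal U$. If

$$R\ge16\,d\,\epsilon^{-2}\log^3\mu,$$

then there are a partition of $\mathcal U$ and an index $i$ with the following properties.

a) At most $2\epsilon\mu$ elements have a $\approx_i$-partner but none in their own part.

b) Let the analytic maps $\psi_v:\Omega\to\Phi_v$, $v\in\mathcal U$, take values in subspaces of $\Phi$ of dimension at most $d$. Suppose that $\psi_v(\mathbf x_j)\equiv\psi_{v'}(\mathbf x_j)$ whenever $v\approx_jv'$, for every $j$. Then $\psi_v\equiv\psi_{v'}$ whenever $v$ and $v'$ lie in the same part.

*Proof:* Put $\gamma=\epsilon/\log\mu$. A relation *crosses* a division of a set into two nonempty sides if one of its classes meets both. Starting from $\mathcal U$, repeatedly split any part along a division crossed by at most $\gamma R$ relations.

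For a), count the nonempty intersections of classes with parts. For a crossing relation, a split increases this count by at most the size of the smaller side. For other relations it has no effect. Each element is on the smaller side at most $\log\mu$ times. The total increase over all relations is therefore at most $\gamma R\mu\log\mu=\epsilon\mu R$, so some relation $\approx_i$ has increase at most $\epsilon\mu$. A class broken into $a\ge2$ pieces contributes $a-1$ to the increase and creates at most $a\le2(a-1)$ singletons. This proves a).

For b), fix a final part $S$ with at least two elements, and restrict all relations to $S$. We construct $2d$ disjoint groups of relations, each of which connects $S$.

Suppose that at most $\gamma R/2$ relations have been used and that the current group leaves $c\ge2$ components. The division between any component and its complement is crossed by more than $\gamma R/2$ unused relations. Hence one unused relation crosses more than $\gamma c/2$ of these $c$ divisions. Adding it reduces the number of components by at least $\gamma c/4$.

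A group is thus completed with at most

$$1+\frac4\gamma\ln\frac\mu2\le\frac4\gamma\log\mu$$

relations. All $2d$ groups need at most $(8d/\gamma)\log\mu\le\gamma R/2$ relations, so the construction succeeds.

Now consider the linear equations $\psi_v(\mathbf x_j)=\psi_{v'}(\mathbf x_j)$, for $v\approx_jv'$, on $\bigoplus_{v\in S}\Phi_v$. Their kernel always contains the subspace $\Delta$ of tuples whose entries are all equal.

Choose $\xi_1,\dots,\xi_{2d}\in\mathbf R^n$ such that no nonzero member of any $\Phi_v+\Phi_{v'}$ vanishes at all of them. Generic points have this property. If every input in group $a$ is placed at $\xi_a$, connectedness shows that the kernel is exactly $\Delta$. The minors of the system are analytic in the inputs, so the kernel is $\Delta$ on a dense subset of $\Omega$. Continuity gives b). ■

## V. Lower Bounds on the Number of Writes

### A. Networks With a Fixed First Layer

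*Theorem V.1:* Let $N$ exceed an absolute constant. Fix any $n,K,M$, any first layer, and any learner. In each of the following cases, the streams on which the learner is exact and makes at most $sN$ writes in total form a null set:

1) $s=2^{-44}\,W(N)/\log^3N$;
2) $s=\sqrt N/21$ and $K+1\le N/(1024\log^3N)$.

*Proof:* Suppose otherwise, and note that $s\ge1$. There are finitely many write patterns. Lemma IV.1 therefore gives an analytic exact learner on a box $\Omega$, with fixed write sets satisfying $\sum_j|S_j|\le sN$.

*Step 1: choice of an update.* Choose $J\in\{0,\dots,N\}$ minimizing $\sum_{j\le J}|S_j|-2sJ$. The minimum is at most $-sN$, so $J\ge N/2$. Minimality also gives

$$\sum_{J-A<j\le J}|S_j|\le2sA\qquad(1\le A\le J).$$

Say that sample $i\le J$, and each of its coordinates, has *age* $J-i+1$.

Write $h=f^J-f^{J-1}$ as a reduced sum (6). Each $v_p$ is the old or new preactivation of a neuron affected at step $J$, so $|P|\le4s$. Exactness gives $h(\mathbf x_i)\equiv0$ for $i<J$, while

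$$h(\mathbf x_J)=t_J-f^{J-1}(\mathbf x_J)\not\equiv0.$$

Let $\Phi_p(A)$ be the span of those $\phi_k$ whose weight into the neuron of $v_p$ belongs to one of $S_{J-A+1},\dots,S_J$. Any other incoming weight depends only on samples of age greater than $A$. Thus, for every coordinate $\tau$ of age at most $A$,

$$\partial_\tau v_p\in\Phi_p(A),\qquad\sum_p\dim\Phi_p(A)\le4sA. \tag{10}$$

*Step 2: existence of partners.* Put $a=2|P|+2$ and $A_0=a+1\le11s$. We claim that some $\partial_\tau v_p$, with $\tau$ of age at most $A_0$, is not flat.

Otherwise, start at a point where $h\ne0$ and vary only the $a$ inputs of ages $2,\dots,A_0$. Locally, $h$ remains a nonzero member of the family

$$c_0+\sum_pc_p\,g(u_p+\delta_p),$$

with fixed $u_p\in\Phi$ and $a-1$ real parameters $c_0,c_p,\delta_p$. The zero set of a nonzero member has dimension at most $n-1$. The $a$-tuples of zeros of such members therefore form a definable set of dimension at most $a-1+a(n-1)<an$. This set cannot contain an open set, which proves the claim.

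Apply Lemma IV.2 with this $\tau$, with $I=J-A_0$, and with $q=44s^2$. We obtain a set $\mathcal V$ of size $2\le\mu\le8s$. Define $v\approx_iv'$ by $v(\mathbf x_i)\equiv v'(\mathbf x_i)$. Call an index $i\le I$ *good* if every element of $\mathcal V$ has a $\approx_i$-partner. At most $94s^2$ indices are not good.

*Step 3: proof of case 2).* The number of good indices is at least

$$N/2-105s^2>N/4\ge256(K+1)\log^3\mu.$$

Apply Lemma IV.3 to $\mathcal V$ with $\epsilon=1/4$, $d=K+1$, and $\psi_v=v$. By a), some part contains two distinct elements. By b), they are equal, a contradiction.

*Step 4: one epoch.* From now on consider case 1). Put

$$\lambda=\log N,\qquad\epsilon=\lambda^{-1/2},\qquad A_1=\lceil100s^2\rceil,\qquad r=\lceil3500\lambda^3s/\mu\rceil.$$

Since $s\le W(N)$, we have $\log\mu\le3\sqrt\lambda$. Write $v\sim_Av'$ if $v-v'$ does not depend on the samples of age at most $A$.

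Let $A\ge A_1$ be an integer with $rA\le J$. We claim that, for some good index $i$ of age in $(A,rA]$, at least $(1-4\epsilon)\mu$ elements of $\mathcal V$ have a $\approx_i$-partner in their own $\sim_A$-class.

Set $d=\lfloor8sA/(\epsilon\mu)\rfloor\ge1$. Let $\mathcal U$ consist of those $\pm v_p\in\mathcal V$ with $\dim\Phi_p(A)\le d$. By (10), $|\mathcal V\setminus\mathcal U|\le\epsilon\mu$. The number of good indices with age in $(A,rA]$ is at least

$$(r-2)A\ge3456\lambda^3sA/\mu\ge16\,d\,\epsilon^{-2}\log^3\mu.$$

Lemma IV.3 now gives a partition of $\mathcal U$ and an index $i$.

All the inputs used here have age greater than $A$. We may therefore differentiate their coincidences in any coordinate $\tau$ of age at most $A$ and apply b) to $\psi_v=\partial_\tau v$. It follows that each part lies in one $\sim_A$-class.

At most $\epsilon\mu$ elements of $\mathcal U$ have no $\approx_i$-partner in $\mathcal U$, because they lie in different classes, each containing an element outside $\mathcal U$. By a), at most $2\epsilon\mu$ further elements have no partner in their own part. Together with $\mathcal V\setminus\mathcal U$, this accounts for at most $4\epsilon\mu$ elements and proves the claim.

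*Step 5: each epoch adds almost one bit.* For the index $i$ just found, $v\approx_iv'$ and $v\sim_{rA}v'$ together imply $v=v'$. Indeed, $v-v'$ then does not depend on sample $i$, yet it vanishes at every $\mathbf x_i$ in an open set.

Let $V$ be uniform on $\mathcal V$. Let $X_A$ be its $\sim_A$-class and $Z$ its $\approx_i$-class. Then $X_{rA}$ determines $X_A$, and $(X_{rA},Z)$ determines $V$. The Shannon entropies satisfy

$$
\begin{aligned}
H(X_{rA})-H(X_A)&=H(X_{rA}\mid X_A)\\
&\ge H(X_{rA}\mid X_A,Z)\\
&=H(V\mid X_A,Z)\ge1-4\epsilon.
\end{aligned}
$$

The last inequality holds because, with probability at least $1-4\epsilon$, the pair $(X_A,Z)$ leaves at least two equally likely values of $V$.

Let $\kappa\ge0$ be the largest integer with $A_1r^\kappa\le J$. Summing over $A=A_1,A_1r,\dots,A_1r^{\kappa-1}$ gives $\kappa(1-4\epsilon)\le\log\mu$. Hence $\kappa\le6\sqrt\lambda$, and then

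$$\kappa\le\log\mu+24. \tag{11}$$

On the other hand,

$$(\kappa+1)\log r>\log(J/A_1)\ge\lambda-4\sqrt\lambda-8\ge(\sqrt\lambda-3)^2.$$

Use the arithmetic–geometric mean inequality, (11), and $r\le2^{12}\lambda^3s/\mu$. They give

$$2\sqrt\lambda-6\le\kappa+1+\log r\le\log s+3\log\lambda+37.$$

Thus $s\ge2^{-43}W(N)/\log^3N$, a contradiction. ■

*Remark 3:* The proof uses only that the fixed features are analytic and definable. It therefore applies when the first layer is replaced by a frozen sigmoid network of any depth. Randomized learners are covered by conditioning on their random choices.

### B. Networks With Data-Dependent Quantizers

The quantizers in [1] depend on the inputs. The next theorem allows every parameter to do so.

*Theorem V.2:* For almost every $(\mathbf x_1,\dots,\mathbf x_N)$, the following holds for every network (1). Let $S$ be a set of weights $\beta_{kp}$ whose source functions $\phi_k$ span no nonzero constant, and suppose that

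$$4|S|+2+K(n+1)+256(K+1)\log^3N\le N. \tag{12}$$

Then, for each $\xi\in\mathbf R^n$, only finitely many values of $f(\xi)$ can be obtained by rewriting $S$ while preserving $f(\mathbf x_1),\dots,f(\mathbf x_N)$.

*Proof:* There are countably many choices of $(K,M,S)$, so fix one. An infinite definable subset of $\mathbf R$ contains an interval. The input tuples for which the statement fails therefore form a definable set. Suppose that this set has interior.

By definable choice, select a network $f$, a point $\xi$, and an interval of attainable values, all as functions of the inputs. For $\tau$ in that interval, select a rewritten network $f_\tau$ with $f_\tau(\xi)=\tau$. These choices are analytic on some open box in the inputs and $\tau$.

Shrink the box so that the map from the inputs to the $K(n+1)$ first-layer parameters has constant rank. A level set of this map is locally an analytic graph, with at most $K(n+1)$ coordinates determined by the others. Discard the inputs containing these coordinates and freeze their remaining coordinates. We are left with a fixed first layer and a box $\Omega$ whose coordinates are $\tau$ and $I\ge N-K(n+1)$ inputs.

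Reduce $h=f_\tau-f$. Lemma IV.2 applies with $|P|\le2|S|$ and $q=|S|$.

By the hypothesis on $S$, a flat $\tau$-derivative of a preactivation is zero. This also holds for the terms absorbed into $c_0$ during reduction. The output weights do not depend on $\tau$. If $\mathcal V$ were empty, we would therefore have $\dot h=0$, whereas $\dot h(\xi)=1$. Hence $2\le|\mathcal V|\le4|S|\le N$.

By (12), there are at least $256(K+1)\log^3N$ indices at which every element of $\mathcal V$ has a partner. Apply Lemma IV.3 with $\mu=|\mathcal V|$, $\epsilon=1/4$, $d=K+1$, and $\psi_v=v$. It forces two distinct elements of $\mathcal V$ to be equal, a contradiction. ■

*Remark 4:* The random neurons of Huang's network, together with the constant function, are almost surely linearly independent [19]. Take $n$ fixed and $L$ of order $\sqrt N$. Apply Theorem V.2 to $N-1$ samples, with $\xi$ the remaining one. Any set of trained weights that can move this one target through an interval, without leakage, must have at least $(1/4-o(1))N$ members. Within a tolerance, the $N/L$ weights of one group suffice. No choice of the quantizer factors $T$ and $U$, or of the quantizer biases, closes this gap.

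## VI. Conclusion

For sigmoid TLFNs with a fixed first layer, exact online learning of $N$ samples costs $4^{\sqrt{\log_2N}}$ writes per sample, up to a power of $\log N$. The upper and lower bounds reflect the same tradeoff. Each additional time scale doubles the number of neurons that must cancel one another, while using fewer time scales forces more frequent rebuilding. Reaching this cost requires a first layer of nearly linear width.

These results count writes of exact real numbers. They do not bound arithmetic time or weight magnitudes, and the main lower bound is asymptotic. It remains to determine the exact power of $\log N$, and the cost for networks of polynomial size in which further layers may be rewritten.
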